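\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{The effective sample size of a proximal indirect comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal indirect comparison transports a treatment effect at the parametric rate between populations that differ in unobserved effect modifiers. We ask how far this can be strengthened: from $n$ source participants and a comparable target sample, how large a trial in the target population can be reproduced with vanishing error in total variation? We take proxies and an effect modifier with the same finite number of values, a unique participation bridge $q$ of mean one, no other covariates, and a scalar outcome with positive $\beta$-H\"older densities. The error must vanish uniformly near the true law. For $\beta>1/2$ the threshold is $\kappa n$, where $\kappa$ is the least efficiency relative to a direct trial over all means of functions of treatment and outcome. For $\beta\le1/2$ and $q>0$ it is $\min(\kappa,1/\max q)n$. For $\beta\le1/2$ and $\min q\le0$, a trial of size $m$ can be reproduced if and only if $m=o(n^{2\beta})$. The last two statements hold for $d$-dimensional outcomes with $\beta/d$ in place of $\beta$. The lower bounds cover all randomized procedures and are attained by selecting source participants.
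\end{abstract}

\section{Introduction}

An indirect comparison stands in for a randomized controlled trial (RCT) that was never conducted. A treatment has been studied in a source RCT, and one would like to know what that trial would have shown in the population of a target RCT. Matching-adjusted comparisons reweight the source participants and report how many participants the weighted trial is worth (Signorovitch et al., 2010; Phillippo et al., 2018). The usual answer is the effective sample size of Kish (1965), which comes from the variance of a weighted mean.

Su et al.\ (2024) allow the two populations to differ in unobserved effect modifiers. Building on proximal causal inference (Miao et al., 2018; Cui et al., 2024), they replace the participation odds by a bridge function of a proxy. They obtain an asymptotically linear estimator and derive the efficiency bound. For any one mean, $n$ source participants are then as good as a direct trial whose size is a fixed fraction of $n$. Related proximal methods address external controls (Song et al., 2026), conflicting trials (Xu et al., 2026) and simultaneous inference (Wang et al., 2026).

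The strongest improvement of this conclusion would be a data set that has the same distribution as a direct trial of size $m$. Every analysis that is valid in a trial could then be applied to it unchanged. We determine how large $m$ can be when the proxies are categorical.

There are three obstructions. The first is the efficiency bound of Su et al.\ (2024), taken at the least favourable estimand. For a smooth scalar outcome it is the only one. The other two appear when the smoothness of the outcome densities is at most half their dimension. One is the largest value of the bridge. The other is its sign. Participation odds are positive, but a participation bridge can be negative even when the populations overlap well. A single negative value lowers the attainable size from order $n$ to $o(n^{2\beta/d})$, although every bounded mean remains estimable at the parametric rate. We match the bounds by rules that select a subset of the source participants. One of these rules is a form of rejection sampling that allows acceptance probabilities outside $[0,1]$.

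\section{Emulating a trial in the target population}

We use the setting of Su et al.\ (2024) without baseline covariates. In the source RCT, $S=1$, we observe $n$ independent copies of $(Z,W,A,Y)$. Here $Z$ is the reweighting proxy, $W$ the adjustment proxy, $A\in\{0,1\}$ the treatment and $Y\in[0,1]^d$ the outcome. In the target RCT, $S=0$, we observe $n_0$ independent copies of $W$, where $n/n_0\to\nu\in(0,\infty)$. The effect modifier $U$ is never observed. Expectations of functions of a participant's record refer to the source RCT unless stated otherwise.

For $\beta>0$, let $\|\cdot\|_\beta$ be the usual H\"older norm on $[0,1]^d$. It dominates the supremum norm, and $\beta=1$ corresponds to Lipschitz functions.

\begin{assumption}\label{asn}\hfill
\begin{enumerate}
\item (Randomization) In the source RCT, $Y=Y(A)$, and $A$ is independent of $\{Y(0),Y(1),U,Z,W\}$ with known probabilities $e(a)>0$.
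\item (Proxies) $Z\indep\{W,Y(0),Y(1)\}\mid(U,S=1)$ and $W\indep S\mid U$.
\item (Bijectivity) Each of $U,Z,W$ takes $k$ values, and the matrix $b(z,w)=\pr(Z=z,W=w\mid S=1)$ is invertible.
\item (Positivity and smoothness) Every value of $(U,W)$ has positive probability in both RCTs. Given $(U,W,S=1)$, each $Y(a)$ has a positive density on $[0,1]^d$ with finite $\|\cdot\|_\beta$-norm.
\end{enumerate}
\end{assumption}

Part (ii) is a joint version of the proxy independences of Su et al.\ (2024), and part (iii) is their bijectivity condition for categorical proxies. Part (iv) ensures that our lower bounds are not caused by poor overlap.

Had the source RCT recruited from the target population, $(A,Y)$ would have had the law
\[
P^*(a,\mathrm dy)=e(a)\sum_u\pr(U=u\mid S=0)\,\pr\{Y(a)\in\mathrm dy\mid U=u,S=1\}.
\]
If the conditional average treatment effect given $U$ is transportable, the difference between the arm means under $P^*$ is the target effect $\theta=E\{Y(1)-Y(0)\mid S=0\}$.

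The observed data law is a triple $P=(b,t,f)$, where $t(w)=\pr(W=w\mid S=0)$ and $f_{zwa}$ is the source density of $Y$ given $(Z,W,A)=(z,w,a)$. The participation bridge, scaled to have mean one, is the unique solution $q$ of
\[
\sum_zq(z)b(z,w)=t(w)\qquad(w=1,\dots,k).
\]
Write $g(a,y)=E\{q(Z)\mid A=a,Y=y\}$ and $g_2(a,y)=E\{q(Z)^2\mid A=a,Y=y\}$. Throughout, $P_0$ is a fixed law satisfying Assumption~\ref{asn}, and its features carry the subscript $0$.

\begin{lemma}\label{lem:open}
Under Assumption~\ref{asn}, $P^*$ has density $g$ with respect to the source law of $(A,Y)$. There is $\varepsilon_0>0$ such that every triple with $\beta$-H\"older densities within $\varepsilon_0$ of $P_0$ in supremum norm is generated by a full data law satisfying Assumption~\ref{asn} and transportability. Uniformly over these triples, $b$, $f$ and $g$ are bounded away from zero and $b^{-1}$ is bounded.
\end{lemma}

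All proofs are in the Supplementary Material. For $0<\varepsilon\le\varepsilon_0$, let $\mathcal P_\varepsilon$ contain the triples for which $\|b-b_0\|_\infty$, $\|t-t_0\|_\infty$ and every $\|f_{zwa}-f_{0,zwa}\|_\beta$ are at most $\varepsilon$. An \emph{emulator} is a randomized map from the two samples to $m$ pairs $(a,y)$. Define
\[
\Delta_n(m,\varepsilon)=\inf_{\text{emulators}}\ \sup_{P\in\mathcal P_\varepsilon}\mathrm{TV}\bigl\{\text{law of the output under }P,\ (P^*)^{\otimes m}\bigr\},
\]
where TV is total variation distance. This is the deficiency (Le Cam, 1964) of the indirect comparison with respect to a direct trial of size $m$. It is nondecreasing in $m$. For any loss with values in $[0,1]$, an emulator's error bounds the change in risk from analysing its output in place of a direct trial.

We call a sequence $m=m_n$ \emph{attainable} at $P_0$ if $\Delta_n(m,\varepsilon)\to0$ for some $\varepsilon>0$. The neighbourhood excludes the emulator that simply samples from $P_0^*$.

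\section{Lower bounds for trial emulation}

\subsection{Three obstructions}

For a square-integrable function $\varphi$ of the source record, let $h_\varphi$ be its outcome bridge, the solution of $E\{\varphi-h_\varphi(W)\mid Z\}=0$. Put
\begin{gather*}
\chi_f=q(Z)\{\varphi-E(\varphi\mid Z,W,A)\},\qquad
\chi_b=q(Z)\{E(\varphi\mid Z,W)-h_\varphi(W)\},\\
V(\varphi)=E(\chi_f^2)+E(\chi_b^2)+\nu\,\var\{h_\varphi(W)\mid S=0\}.
\end{gather*}
For $d=1$ and $\varphi=(2A-1)Y/e(A)$, this is the efficiency bound for $\theta$ given by the efficient influence function of Su et al.\ (2024), scaled by the source sample size. A direct trial estimates the mean $P^*\varphi$ of a function $\varphi(A,Y)$ with variance $\var^*(\varphi)/m$, where $\var^*$ refers to $P^*$. The least relative efficiency is therefore
\[
\kappa=\inf\bigl\{\var^*(\varphi)/V(\varphi):\ \varphi=\varphi(A,Y),\ V(\varphi)>0\bigr\}.
\]

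\begin{lemma}\label{lem:kappa}
On $\mathcal P_{\varepsilon_0}$, the constant $\kappa$ is continuous in supremum norm and satisfies $0<\kappa\le\min_{a,y}g(a,y)/g_2(a,y)$. If $Y\indep(Z,W)\mid A$ in the source RCT, then $\kappa=1/E\{q(Z)^2\}$.
\end{lemma}

In the last case $\kappa n$ is Kish's effective sample size. We can now state the lower bounds.

\begin{theorem}\label{thm:lower}
Suppose $P_0$ satisfies Assumption~\ref{asn}, and let $0<\varepsilon\le\varepsilon_0$. Then $\liminf_n\Delta_n(m,\varepsilon)>0$ in each of the following cases:
\begin{enumerate}
\item $m/n\to c>\kappa_0$;
\item $\beta\le d/2$ and $m/n\to c>1/\max q_0$;
\item $\beta\le d/2$, $\min q_0\le0$ and $\liminf_n m/n^{2\beta/d}>0$.
\end{enumerate}
If $\beta<d/2$, then $\Delta_n(m,\varepsilon)\to1$ in case (ii), and also in case (iii) when $m/n^{2\beta/d}\to\infty$.
\end{theorem}

The reason for (iii) is as follows. Suppose $q_0(z)<0$, and perturb the outcome density in stratum $z$ up or down on each of many small cubes. A direct trial favours the cubes where this density went down. An observation from stratum $z$ is evidence that its cube went up. Evidence that a cube went down comes only from a lack of observations, and it is weak when most cubes are empty. For (ii), the emulator needs more outputs carrying evidence from the most heavily weighted stratum than that stratum has participants. Reusing them creates detectable clusters.

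Without a bound on smoothness, the same argument applies to a single output.

\begin{proposition}\label{ppn:one}
Suppose $P_0$ satisfies Assumption~\ref{asn} and $\min q_0<0$. Enlarge $\mathcal P_\varepsilon$ to all triples with $\beta$-H\"older densities within $\varepsilon$ of $P_0$ in supremum norm. Then $\inf_n\Delta_n(1,\varepsilon)>0$.
\end{proposition}

\subsection{Connections to other sampling problems}

With known nonnegative weights, rejection sampling yields about $n/\max q$ draws. Block and Polyanskiy (2023) study the cost of one approximate draw when the density ratio is known. Sample amplification (Axelrod et al., 2024) uses the same criterion as ours, with input and output drawn from the same law. In our problem the weights are unknown and may be negative.

One could also estimate a counterfactual density (Kennedy et al., 2023) and sample from the estimate. With squared Hellinger error of order $n^{-2\beta/(2\beta+d)}$, the usual bound for product measures covers only $m=o(n^{2\beta/(2\beta+d)})$. The sizes attained in \S\ref{sec:upper} are polynomially larger.

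The closest ideas for handling negative weights come from two other fields. Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) can subtract probabilities, given repeated tosses of the same coins. In particle physics, negative event weights are removed by local averaging (Andersen et al., 2020), and Nachman and Thaler (2020) resample so as to preserve their local first and second moments. Our constructions borrow both ideas. We add control of the joint law of the output, and matching lower bounds. The critical smoothness $1/2$ is familiar from asymptotic equivalence (Nussbaum, 1996; Brown and Zhang, 1998), as is the passage between multinomial and Gaussian experiments that we use (Carter, 2002).

\section{Attaining the bounds by selection}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose $P_0$ satisfies Assumption~\ref{asn}. Then $m$ is attainable at $P_0$ in each of the following cases:
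\begin{enumerate}
\item $d=1$, $\beta>1/2$ and $m/n\to c\in(0,\kappa_0)$;
\item $\min q_0>0$ and $m/n\to c$ with $0<c<\min(\kappa_0,1/\max q_0)$;
\item $m=o(n^{\min(1,2\beta/d)})$.
\end{enumerate}
In each case the emulator returns the pairs $(A,Y)$ of $m$ distinct source participants.
\end{theorem}

The emulators estimate $q$ from the data and depend on $P_0$ only through a few tuning constants. The main tool for (i) treats real numbers $\omega_i$ as if they were acceptance probabilities, and computes the formal distribution of the number accepted.

\begin{lemma}[Signed thinning]\label{lem:thin}
Let $N$ be Poisson with mean $\lambda$. Independently, let $\omega_1,\omega_2,\dots$ be independent and identically distributed, with $|\omega_1|\le B$ and $E\{\omega_1(1-\omega_1)\}\ge\gamma>0$. Define $G_j$ by
\[
\sum_jG_jx^j=\prod_{i=1}^N(1-\omega_i+\omega_ix),
\]
and draw $M\in\{0,\dots,N\}$ with probabilities proportional to $\max(G_j,0)$. The law of $M$ is within $C\exp(-\lambda/C)$ in total variation of the Poisson law with mean $\lambda E(\omega_1)$, where $C$ depends only on $B$ and $\gamma$.
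\end{lemma}

We apply the lemma to participants with nearly equal outcomes. For $\omega_i=cq(Z_i)$ its condition reads $c<g/g_2$, which Lemma~\ref{lem:kappa} guarantees for every $c<\kappa$. Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

\begin{corollary}[Effective sample size]\label{cor}
Suppose $P_0$ satisfies Assumption~\ref{asn}.
\begin{enumerate}
\item If $d=1$ and $\beta>1/2$, then $\lfloor cn\rfloor$ is attainable for $0<c<\kappa_0$ and is not attainable for $c>\kappa_0$.
\item If $\beta\le d/2$ and $\min q_0>0$, the same holds with $\min(\kappa_0,1/\max q_0)$ in place of $\kappa_0$.
\item If $\beta\le d/2$ and $\min q_0\le0$, then $m$ is attainable if and only if $m=o(n^{2\beta/d})$.
\end{enumerate}
\end{corollary}

Our selection rules look at the outcomes. With a negative bridge value this is unavoidable, even for estimating $\theta$. To see this, let $d=1$ and $q_0(z)<0$, and add $\tau(2y-1)$ to every $f_{0,zw1}$ for a small $\tau>0$. This lowers $\theta$. It also raises the treated outcomes stochastically and changes nothing else. It therefore raises every estimator $\sum_i\omega_i(2A_i-1)Y_i$ whose weights are nonnegative and computed without the outcomes. No such estimator is consistent at both laws.

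\section{Numerical example}

Let $U$ be binary, with prevalence $1/2$ in the source RCT and $\mu\in(1/2,1)$ in the target RCT. Let each proxy agree with $U$ with probability $0.8$, independently. Then $q_0(1)$ and $q_0(0)$ equal $1\pm(2\mu-1)/0.6$. The bridge turns negative once the target prevalence exceeds $0.8$, the predictive value of $Z$.

Centre the model at a law under which $Y$ is uniform and independent of the other variables, so that $\kappa_0=1/E\{q_0(Z)^2\}$. Every neighbourhood of this law contains laws under which $U$ modifies the effect. Table~\ref{tab} evaluates Corollary~\ref{cor} for Lipschitz densities. For one outcome, Kish's formula is exact whatever the sign of the bridge. For an outcome measured at four visits, it is too large by a constant factor when the bridge is positive, and by a factor of order $n^{1/2}$ otherwise.

\begin{table}[ht]
\centering
\caption{Thresholds for the size of an emulated trial when $\beta=1$. Constants are rounded values of the exact formulae.}\label{tab}
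\medskip
\begin{tabular}{ccccc}
\toprule
$\mu$&$q_0(0)$&$q_0(1)$&$d=1$&$d=4$\\
\midrule
$0.65$&$0.5$&$1.5$&$0.80n$&$0.67n$\\
$0.77$&$0.1$&$1.9$&$0.55n$&$0.53n$\\
$0.83$&$-0.1$&$2.1$&$0.45n$&order $n^{1/2}$\\
$0.95$&$-0.5$&$2.5$&$0.31n$&order $n^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Under Assumption~\ref{asn}, the efficiency theory of proximal indirect comparison extends from single means to the whole trial when the outcome is scalar and $\beta>1/2$. For $\beta\le d/2$ this can fail, in a way that no variance calculation reveals. The sign and the maximum of the fitted bridge are thus informative alongside its second moment. The failure concerns all analyses at once. It does not affect the estimation of one prespecified effect.

Corollary~\ref{cor} covers every $\beta$ for scalar outcomes. For $d\ge2$ and $\beta>d/2$ we have shown that every $m=o(n)$ is attainable and that $\lfloor cn\rfloor$ is not for $c>\kappa_0$, but we have not found the exact threshold in general. Continuous proxies and covariates are also open. Finally, our guarantee is for the treatments and outcomes of the selected participants. It does not say that they are balanced on $U$, or that the output is independent of other data from the target RCT.

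\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, J. R., G\"utschow, C., Maier, A. and Prestel, S. (2020). A positive resampler for Monte Carlo events with negative weights. \emph{Eur. Phys. J. C} 80.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. \emph{Ann. Statist.} 52.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. In \emph{Conference on Learning Theory}.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} 30.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Am. Statist. Assoc.} 119.

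Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4.

Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. \emph{Biometrika} 110.

Kish, L. (1965). \emph{Survey Sampling}. Wiley.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Nachman, B. and Thaler, J. (2020). Neural resampler for Monte Carlo reweighting with preserved uncertainties. \emph{Phys. Rev. D} 102.

Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24.

Phillippo, D. M., Ades, A. E., Dias, S., Palmer, S., Abrams, K. R. and Welton, N. J. (2018). Methods for population-adjusted indirect comparisons in health technology appraisal. \emph{Med. Decis. Making} 38.

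Signorovitch, J. E., Wu, E. Q., Yu, A. P. et al. (2010). Comparative effectiveness without head-to-head trials. \emph{PharmacoEconomics} 28.

Song, Y., Wu, Y., Landovitz, R. J. et al. (2026). Proximal learning for trials with external controls: a case study in HIV prevention. arXiv:2603.04544.

Su, Z., Rytgaard, H. C., Ravn, H. and Eriksson, F. (2024). Proximal indirect comparison. arXiv:2405.10773.

Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

Xu, D. A., Tchetgen Tchetgen, E. J., Schisterman, E. F., Blackwell, S. C. and Caniglia, E. C. (2026). Regression-based proximal reconciliation of conflicting trials with unmeasured effect modifiers. arXiv:2608.04202.

\endgroup

\newpage
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
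\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\large Supplementary material\end{center}

The letter $C$ denotes constants that do not depend on $n$, and $\beta'=\min(\beta,1)$. We often use that the squared total variation distance between two product laws is at most the sum of the $\chi^2$-divergences between their factors.

\section{Proofs of Lemmas~\ref{lem:open} and~\ref{lem:kappa}}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Let $\Pi(z,u)=\pr(Z=z\mid U=u,S=1)$, $\tilde b(u,w)=\pr(U=u,W=w\mid S=1)$ and $r(u)=\pr(U=u\mid S=0)/\pr(U=u\mid S=1)$. Assumption~\ref{asn}(ii) gives $b=\Pi\tilde b$ and $t^\T=r^\T\tilde b$. Both square factors of $b$ are invertible, so $t^\T=q^\T b$ implies $r^\T=q^\T\Pi$. Hence $E\{q(Z)\mid U,A,Y\}=r(U)$ and $g=E\{r(U)\mid A,Y\}\ge\min r>0$. This is the density of $P^*$. No row of $\Pi$ vanishes, so $b$ and $f$ are positive.

Keep the matrix $\Pi$ of $P_0$. For a nearby triple define
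\[
\tilde b=\Pi^{-1}b,\qquad r^\T=q^\T\Pi,\qquad
\tilde b(u,w)\tilde f_{uwa}=\sum_z\Pi^{-1}(u,z)b(z,w)f_{zwa}.
\]
At $P_0$ these are the true latent quantities, which are bounded away from zero. By continuity they remain so nearby, and $b^{-1}$ remains bounded. The columns of $\Pi^{-1}$ sum to one, so $\tilde b$ is a probability mass function, and each $\tilde f_{uwa}$ integrates to one. Give $(U,W)$ the law $\tilde b$ in the source and $r(u)\tilde b(u,w)$ in the target; the latter has marginal $t$. In both populations draw $Y(a)$ from $\tilde f_{UWa}$. Independently draw $Z$ from $\Pi(\cdot,U)$ and $A$ from $e$. This law has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Both $V$ and $\var^*$ are bounded quadratic forms on $L_2(\{0,1\}\times[0,1]^d)$. They are unchanged by adding a constant to $\varphi$, and they depend continuously in operator norm on $(b,t,f)$. On functions of norm one and integral zero, $\var^*$ is at least the minimum of the density of $P^*$. Hence $1/\kappa=\sup V/\var^*$ is finite and continuous.

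Let $\varphi$ be the indicator of $\{a\}\times I$, where $I$ is a cube of volume $v$ shrinking to $y$. Its conditional means given $(Z,W,A)$ and its bridge are $O(v)$. Thus $V(\varphi)=E\{q(Z)^2\varphi\}+O(v^2)$ and $\var^*(\varphi)=E\{q(Z)\varphi\}+O(v^2)$, which gives $\kappa\le g(a,y)/g_2(a,y)$.

If $Y\indep(Z,W)\mid A$, then $g=1$, $h_\varphi$ is constant and $\chi_b=0$. So $V(\varphi)=E\{q(Z)^2\}E\{\var(\varphi\mid A)\}$, and the last claim follows.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

By $L_2$-continuity there is a function $\varphi(a,y)$, smooth in $y$, with $cV(\varphi)>\var^*(\varphi)$ at $P_0$. Write $V=V(\varphi)$ and $h=h_\varphi$, and consider the path
\[
b_\tau=b_0(1+\tau\chi_b),\qquad f_\tau=f_0(1+\tau\chi_f),\qquad t_\tau=t_0\{1+\tau\nu(h-P_0^*\varphi)\}.
\]
It lies in $\mathcal P_\varepsilon$ for small $\tau$. We have $P^*\varphi=\sum_wt(w)h_\varphi(w)$. Differentiate the equation defining $h_\varphi$, multiply by $q_0(z)$ and sum over $z$. This gives
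\[
\frac{\mathrm d}{\mathrm d\tau}P_\tau^*\varphi\Big|_{\tau=0}
=\nu\,\var(h\mid S=0)+E\{q_0(Z)(\varphi-h)(\chi_b+\chi_f)\}=V.
\]
Take $\tau=n^{-1/2}$. The scores are bounded, so the log likelihood ratio of the two samples converges under $P_0$ to $N(-V/2,V)$. The distance between the two data laws therefore tends to $2\Phi(V^{1/2}/2)-1$, where $\Phi$ is the standard normal distribution function. An emulator cannot increase this distance.

In a direct trial, the average of $\varphi$ shifts by asymptotically $s=V\{c/\var^*(\varphi)\}^{1/2}>V^{1/2}$ standard errors. The distance between the two direct trials thus has lower limit at least $2\Phi(s/2)-1$. By the triangle inequality, $\liminf\Delta_n\ge\Phi(s/2)-\Phi(V^{1/2}/2)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}\label{sec:rough}

In case (ii), let $z_*$ maximize $q_0$. In case (iii), let $z_*$ minimize it. We may then assume $q_0(z_*)<0$: if the minimum is zero, a small change of $t_0$ makes it negative, and by Lemma~\ref{lem:open} we can work in a smaller neighbourhood of the changed law. In case (iii) we also replace $m$ by $\min(m,n)$. In both cases $m\to\infty$ and $m\le Cn$. Write $q_*=q_0(z_*)$ and $p_*=\pr_0(Z=z_*\mid S=1)$. Fix a small $\eta>0$; constants $C$ do not depend on it.

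\paragraph{The prior.}
Divide $[0,1]^d$ into $K$ congruent cubes $I_j$, where $K=\lceil(n/\eta)^{1/d}\rceil^d$. Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume $1-\eta$. Let $\psi_j$ be its rescaling to $I_j$. For independent uniform signs $\xi_j$, put $\Xi=\sum_j\xi_j\psi_j$ and
\[
f_{z_*wa}=f_{0,z_*wa}(1+\delta\Xi)/\zeta_{wa},\qquad
\zeta_{wa}=1+\delta\int f_{0,z_*wa}\Xi,\qquad \delta=\varepsilon_1K^{-\beta/d}.
\]
Leave $b_0$, $t_0$ and the other densities unchanged, so that $q=q_0$. The norm $\|\Xi\|_\beta$ is at most $K^{\beta/d}$ times a constant depending on $\eta$. All these laws $P_\xi$ therefore lie in $\mathcal P_\varepsilon$ for a small $\varepsilon_1>0$. Also $E(\zeta_{wa}-1)^2\le C\delta^2/K$.

Let $M_j$ be the number of outputs with outcome in $I_j$, and let $D=\sum_j\xi_jM_j$. We compare the joint law of $\xi$ and the output under a direct trial and under an emulator whose error is $\Delta_n+o(1)$.

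\paragraph{The direct trial.}
Given $\xi$, the statistic $D$ is a sum of $m$ independent signs with mean
\begin{equation}\label{eq:mean}
\sum_j\xi_jP_\xi^*(Y\in I_j)=\sum_j\xi_jP_0^*(Y\in I_j)+\delta q_*p_K+O\Bigl(\max_{w,a}|\zeta_{wa}-1|\Bigr).
\end{equation}
Here $p_K=E_0\{1(Z=z_*)\sum_j\psi_j(Y)\}\in[p_*-C\eta,p_*]$. The first sum on the right has mean zero and variance at most $C/K$. With $D_0=m\delta q_*p_K$, it follows that
\begin{equation}\label{eq:ideal}
E(D-D_0)=o(m^{1/2}),\qquad E(D-D_0)^2\le Cm.
\end{equation}
Given $\xi$, the number of ordered pairs of outputs sharing a cube has mean at most $Cm^2/K$ and variance $O(m^2/K+m^3/K^2)=O(m)$. Hence, with probability tending to one,
\begin{equation}\label{eq:pairs}
\sum_jM_j(M_j-1)\le C\eta m.
\end{equation}

\paragraph{The emulator.}
Given $\xi$, take independent Poisson processes indexed by $(w,a)$, with intensities
\[
(1+\eta)n\,b_0(z_*,w)e(a)f_{0,z_*wa}(1+\delta\Xi).
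\]
The data can be simulated from these processes without knowledge of $\xi$. Generate everything from $P_0$ except the outcomes in stratum $z_*$, and take those from the corresponding process in random order. The points run out with probability $o(1)$. At a cost $o(1)$ we may thus assume that the output is a randomized function of the processes.

Let $R_j$ be their total number of points in $I_j$. Given the processes and the output, the $\xi_j$ are independent with means
\[
\mu_j=\tanh\Bigl[\sum_{y\in I_j}\operatorname{artanh}\{\delta\psi_j(y)\}-\delta\lambda_j\Bigr].
\]
The sum is over the Poisson points, and $\lambda_j=(1+\eta)nE_0\{1(Z=z_*)\psi_j(Y)\}\in[0,C\eta]$. Since $0\le\psi_j\le1$ and $\tanh$ is subadditive on $[0,\infty)$,
\begin{equation}\label{eq:post}
-C\eta\delta\le-\delta\lambda_j\le\mu_j\le\delta R_j.
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:pairs} holds, $\sum_jR_j\le(1+2\eta)np_*$ and $\sum_jR_j^2\le Cn$. The last two conditions hold with probability tending to one by Chebyshev's inequality. So $\pr(\mathcal E^c)\le\Delta_n+o(1)$. On $\mathcal E$, and for small $\eta$, the conditional variance of $D$ is at most $\sum_jM_j^2\le2m$. Its conditional mean is $\bar D=\sum_jM_j\mu_j$.

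In case (iii), \eqref{eq:post} gives $\bar D\ge-C\eta\delta m$, whereas $D_0\le-\delta m|q_*|(p_*-C\eta)$. In case (ii), on $\mathcal E$,
\[
\bar D\le\delta\sum_jM_jR_j
\le\delta\sum_jR_j+\delta\Bigl\{\sum_jM_j(M_j-1)\sum_jR_j^2\Bigr\}^{1/2}
\le\delta n(p_*+C\eta^{1/2}),
\]
whereas $D_0\ge\delta mq_*(p_*-C\eta)$ and $mq_*/n\to cq_*>1$. Now fix $\eta$ small enough. In either case, on $\mathcal E$, the mean $\bar D$ lies on a fixed side of $D_0$ at distance at least $c_0m\delta$, for a constant $c_0>0$.

\paragraph{Comparison.}
Let $D'=\pm(D-D_0)/m^{1/2}$, with the sign chosen so that its conditional mean on $\mathcal E$ is at least $x_n=c_0m^{1/2}\delta$. By hypothesis there is $x\in(0,1]$ with $x_n\ge x$ for large $n$. Let $F$ be truncation to $[-T,T]$, so that $|F(s)-s|\le s^2/T$. Under the direct trial, \eqref{eq:ideal} gives $EF(D')\le C/T+o(1)$. Under the emulator, monotonicity of $F$ and the variance bound give $EF(D')\ge x-3/T-(T+1)\pr(\mathcal E^c)$. The two expectations differ by at most $2T\Delta_n+o(1)$. Therefore
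\[
x-(C+3)/T\le(3T+1)\Delta_n+o(1),
\]
and a large fixed $T$ gives $\liminf\Delta_n>0$. The argument also applies along subsequences, as needed for Corollary~\ref{cor}(iii).

Under the conditions of the last claim of the theorem, $x_n\to\infty$. Consider the event that \eqref{eq:pairs} fails or $D'>x_n/2$. By Chebyshev's inequality, its probability tends to zero under the direct trial and to one under the emulator. \qed

\subsection{Proof of Proposition~\ref{ppn:one}}

Use the prior of \S\ref{sec:rough} with $m=1$, with $\eta$ fixed so that $p_K\ge p_*/2$, and with $\delta$ a small constant depending only on $\varepsilon$ and $P_0$. Fix $n$. In the Poisson intensities replace $(1+\eta)n$ by a number $n'$ so large that the points run out with probability at most a given $\alpha>0$, for every $K$ and $\xi$.

Let $K\to\infty$. By \eqref{eq:mean}, $\limsup E(D)\le-\delta|q_*|p_*/2$ under the direct trial. Under any function of the processes, $E(D)\ge-\delta\max_j\lambda_j\ge-C\delta n'/K\to0$. As $|D|=1$, we obtain $\Delta_n(1,\varepsilon)\ge\delta|q_*|p_*/4-\alpha$. Let $\alpha\to0$. \qed

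\section{Proof of Lemma~\ref{lem:thin}}

We may assume that $\lambda$ is large. The polynomial has expectation $\exp\{\lambda E(\omega_1)(x-1)\}$, and $E\sum_j|G_j|\le E(1+2B)^N<\infty$. So $E(G_j)$ is exactly the required Poisson probability. As $\sum_jG_j=1$, the total variation error is at most $E\sum_j\max(-G_j,0)$.

For real $\omega$ and $\vartheta$,
\begin{equation}\label{eq:mod}
|1-\omega+\omega\ee^{\ii\vartheta}|^2=1-2\omega(1-\omega)(1-\cos\vartheta).
\end{equation}
Parseval's identity then gives
\[
E\sum_jG_j^2=\frac1{2\pi}\int_{-\pi}^\pi\exp\bigl[-2\lambda E\{\omega_1(1-\omega_1)\}(1-\cos\vartheta)\bigr]\,\mathrm d\vartheta\le1.
\]
Let $\mathcal E$ be the event that $N\ge\lambda/2$ and $\sum_{i\le N}\omega_i(1-\omega_i)\ge\gamma N/2$. Poisson tails and Hoeffding's inequality give $\pr(\mathcal E^c)\le C\exp(-\lambda/C)$. By the Cauchy--Schwarz inequality,
\[
E\Bigl(1_{\mathcal E^c}\sum_j|G_j|\Bigr)\le\bigl[E\{(N+1)1_{\mathcal E^c}\}\bigr]^{1/2}\le C\exp(-\lambda/C).
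\]

It remains to bound the negative coefficients on $\mathcal E$. Put
\[
\Lambda(\tau)=\sum_{i\le N}\log(1-\omega_i+\omega_i\ee^\tau),\qquad
\omega_i(\tau)=\frac{\omega_i\ee^\tau}{1-\omega_i+\omega_i\ee^\tau}.
\]
Then $\Lambda'=\sum_i\omega_i(\tau)$ and $\Lambda''=\sum_i\omega_i(\tau)\{1-\omega_i(\tau)\}$. Choose $\tau_0>0$, depending only on $B$ and $\gamma$, so that for $|\tau|\le\tau_0$ the denominators exceed $1/2$ and $\gamma N/4\le\Lambda''\le CN$. Cauchy's formula gives
\[
G_j=\frac{\ee^{\Lambda(\tau)-j\tau}}{2\pi}\int_{-\pi}^\pi\ee^{-\ii j\vartheta}\prod_{i\le N}\{1-\omega_i(\tau)+\omega_i(\tau)\ee^{\ii\vartheta}\}\,\mathrm d\vartheta.
\]
By \eqref{eq:mod} and $1+s\le\ee^s$, the integrand has modulus at most $\exp\{-\Lambda''(\tau)(1-\cos\vartheta)\}$.

If $\Lambda'(-\tau_0)\le j\le\Lambda'(\tau_0)$, choose $\tau$ with $\Lambda'(\tau)=j$. For $|\vartheta|\le N^{-2/5}$, Taylor expansion shows that the integrand is $\exp\{-\Lambda''(\tau)\vartheta^2/2+O(N^{-1/5})\}$. Elsewhere its modulus is at most $\exp(-N^{1/5}/C)$. The integral is thus $\{2\pi/\Lambda''(\tau)\}^{1/2}\{1+o(1)\}$, uniformly, and $G_j>0$ for large $N$.

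If $j>\Lambda'(\tau_0)$, take $\tau=\tau_0$. Since $\Lambda(0)=0$,
\[
|G_j|\le\exp\{\Lambda(\tau_0)-\tau_0\Lambda'(\tau_0)\}\le\exp(-\gamma N\tau_0^2/8).
\]
The same bound holds for $j<\Lambda'(-\tau_0)$, with $\tau=-\tau_0$. There are at most $N+1$ coefficients and $N\ge\lambda/2$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}

It suffices to control the error along an arbitrary sequence of laws in $\mathcal P_\varepsilon$. By the Arzel\`a--Ascoli theorem we may assume that it converges in supremum norm. We suppress its index. Whenever a step below cannot be carried out, the emulator returns the first $m$ participants; these events have vanishing probability. The estimate $\hat q$ solves the bridge equation with empirical frequencies $\hat b$ and $\hat t$.

\subsection{Generating counts}

Fix an integer $J$ and divide $[0,1]^d$ into $J^d$ congruent cubes. A \emph{cell} $\sigma$ is an arm $a$ together with one cube. A \emph{category} is a triple $x=(z,w,\sigma)$, and we then write $x\in\sigma$. The \emph{table} consists of the categories of the source participants and the target sample. Let $N_x$ and $P(x)$ be the source count and probability of $x$. Given the table, the outcomes are independent, with density $f_x$ in category $x$. With constants that do not depend on $J$,
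\begin{equation}\label{eq:flat}
J^{-d}/C\le P(x)\le CJ^{-d},\qquad |f_x-J^d|\le CJ^{d-\beta'}\ \text{ on the cube of }x.
\end{equation}

Put $p_x=q(z)P(x)$ and $\hat p_x=\hat q(z)\hat b(z,w)e(a)N_x/N_{zwa}$, where $N_{zwa}$ counts the participants with $(Z,W,A)=(z,w,a)$. Both vectors sum to one, and $\sum_{x\in\sigma}p_x=P^*(\sigma)$. For a function $\varphi$ of the category, the delta method gives
\begin{equation}\label{eq:clt}
n^{1/2}\sum_x(\hat p_x-p_x)\varphi(x)\to N\{0,V(\varphi)\}
\end{equation}
in distribution. Indeed, the ratios $N_x/N_{zwa}$ contribute the influence function $\chi_f$, the matrix $\hat b$ contributes $\chi_b$, and $\hat t$ contributes the centred $h_\varphi(W)$.

\begin{lemma}\label{lem:counts}
Let $p$ be probability vectors of fixed length converging to a positive vector $\bar p$. Let $\hat p$ sum to one, with $m^{1/2}(\hat p-p)\to N(0,\Sigma_1)$ in distribution. Suppose that
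\[
\Sigma_1+\Sigma_2=\operatorname{diag}(\bar p)-\bar p\bar p^\T+\Sigma_3,
\]
where $\Sigma_2$ and $\Sigma_3$ are covariances on the hyperplane of vectors with sum zero. Suppose also that $\Sigma_2$ is nonsingular there and has a consistent estimate $\hat\Sigma_2$. From $(\hat p,\hat\Sigma_2)$ one can generate counts whose law is within $o(1)$ in total variation of the mixture of $\operatorname{Multinomial}(m,p+m^{-1/2}D)$ over $D\sim N(0,\Sigma_3)$.
\end{lemma}

The mixture may be defined arbitrarily on the event, of vanishing probability, that its parameter has a negative entry.

\begin{proof}
Draw $\Gamma\sim N(0,\hat\Sigma_2)$. Round all but the last coordinate of $m\hat p+m^{1/2}\Gamma$, and let the last make the total $m$. Restrict to the event that $\hat\Sigma_2$ is near $\Sigma_2$. The density of $m^{1/2}(\hat p-p)+\Gamma$ at a point of the hyperplane is then the expectation of a bounded continuous function of $m^{1/2}(\hat p-p)$ and $\hat\Sigma_2$. It converges to the $N(0,\Sigma_1+\Sigma_2)$ density. By Scheff\'e's lemma, the counts are within $o(1)$ of the rounding of $mp+m^{1/2}N(0,\Sigma_1+\Sigma_2)$. So is the mixture, by the multinomial local limit theorem applied conditionally on $D$.
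\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(i)}

Choose $c<c_1<c_2<\kappa_0$. By Lemma~\ref{lem:kappa}, choose $\varepsilon$ so that $\inf_{\mathcal P_\varepsilon}\kappa>c_2$. Divide each of the $J$ intervals into $\lceil n/\log^2n\rceil$ equal short intervals, and replace each $f_{zwa}$ by its averages on them. This changes the laws of the data and of the direct trial by $O\{n^{1/2}(n^{-1}\log^2n)^{\beta'}\}=o(1)$. It preserves \eqref{eq:flat} and the law of the table. We may therefore work with the averaged densities.

\paragraph{Cell counts.}
On functions of the cell, $\var^*-cV\ge(1-c/c_2)\var^*$. Apply Lemma~\ref{lem:counts} to the cell totals of $\hat p$, using \eqref{eq:clt}, with $\Sigma_3=0$ and with $\Sigma_2$ the matrix of $\var^*-cV$. The plug-in estimate of this matrix is consistent. We obtain counts $M_\sigma$, generated from the table, whose law is within $o(1)$ of that of the cell counts of a direct trial.

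\paragraph{A pool in each cell.}
Given the table, keep from each category a Poisson number of participants with mean $(c_1/c_2)N_x$. These numbers are available with probability tending to one. Up to this event, the kept participants form a Poisson process. In each arm and short interval their number has mean of order $\log^2n$, and their positions are uniform and independent of their proxies.

Give them the weights $\omega=c_2\hat q(Z)$. We have $N_x/\{nP(x)\}\to1$ and $\hat q-q\to0$ in probability. Uniformly over arms $a$ and short intervals $I$, the conditional mean of $\omega(1-\omega)$ is therefore
\[
c_2E(g-c_2g_2\mid A=a,Y\in I)+o_p(1)\ge c_2(1-c_2/\kappa)\min g+o_p(1).
\]
Here we used Lemma~\ref{lem:kappa} for the law before averaging, which has the same distribution of $Z$ given $(A=a,Y\in I)$.

In each arm and short interval, draw a number by Lemma~\ref{lem:thin} and put that many of the kept participants, chosen at random, in a pool. The errors sum to at most $Cn\exp(-\log^2n/C)=o(1)$ for fixed $J$. Up to this error, the pooled outcomes form, given the table, a Poisson process with intensity $c_1\sum_{x\in\sigma}\hat q(z)N_xf_x$ on cell $\sigma$. Its mass there is $n\{c_1P^*(\sigma)+o_p(1)\}$, while $M_\sigma=n\{cP^*(\sigma)+o_p(1)\}$. With probability tending to one we can thus draw $M_\sigma$ participants from the pool in each cell. Output them all in random order.

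\paragraph{The error within cells.}
Given the table and the counts, the outputs in $\sigma$ are independent with density $\sum_{x\in\sigma}\hat\alpha_xf_x$, where $\hat\alpha_x$ is proportional to $\hat q(z)N_x$. In a direct trial the coefficients are $\alpha_x=p_x/P^*(\sigma)$. Both sets of coefficients sum to one on $\sigma$. By \eqref{eq:flat}, the sum of the $\chi^2$-divergences over all outputs is at most
\[
CJ^{-2\beta'}\sum_\sigma M_\sigma\sum_{x\in\sigma}(\hat\alpha_x-\alpha_x)^2.
\]
With probability tending to one, $M_\sigma\le Cn/J$ and
\[
\sum_{x\in\sigma}(\hat\alpha_x-\alpha_x)^2\le C\|\hat b-b\|^2+C\|\hat t-t\|^2+C\sum_{x\in\sigma}\Bigl\{\frac{N_x}{nP(x)}-1\Bigr\}^2.
\]
The right side has expectation at most $CJ/n$, and these constants do not depend on $J$. There are $2J$ cells, so $\limsup_n\Delta_n\le CJ^{1/2-\beta'}$. Since $\beta'>1/2$ and $J$ is arbitrary, $\Delta_n\to0$. \qed

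\subsection{Proof of Theorem~\ref{thm:upper}(ii)}

Choose $\varepsilon$ so that $q$, $1-cq$ and $1-c/\kappa$ are bounded away from zero on $\mathcal P_\varepsilon$. Now $p=(p_x)$ is a positive probability vector. We generate counts for all categories, allowing a little extra variance that has almost no effect on $(A,Y)$.

Let $\mathcal L$ be the space of functions of $x$ with mean zero under $p$, with the inner product of $L_2(p)$. Consider the quadratic form $H(\varphi)=\var_p(\varphi)-cV(\varphi)$. Its norm is bounded independently of $J$. If $E(\varphi\mid Z,W,A)=0$, then
\[
H(\varphi)=E[q(Z)\{1-cq(Z)\}\varphi^2]\ge0.
\]
So $H$ has at most $2k^2$ negative eigenvalues.

Write $\mathcal L=\mathcal L_1\oplus\mathcal L_2$, where $\mathcal L_1$ consists of the functions of the cell and $\mathcal L_2$ is its orthogonal complement. The block $H_{11}$ is at least $(1-c/\kappa)$ times the identity. The Schur complement $H_{22}-H_{21}H_{11}^{-1}H_{12}$ therefore has bounded norm and at most $2k^2$ negative eigenvalues. Let $R$ be the absolute value of its negative part, plus $J^{-d}$ times the identity on $\mathcal L_2$. Extend $R$ by zero on $\mathcal L_1$ and on constants. Then $H+R$ is positive definite on $\mathcal L$. As $\dim\mathcal L_2\le2k^2J^d$, the trace of $R$ is bounded independently of $J$.

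Apply Lemma~\ref{lem:counts} with the covariances $\Sigma_1,\Sigma_2,\Sigma_3$ whose quadratic forms are $cV$, $H+R$ and $R$. The second is a continuous function of the category probabilities and $t$, so it can be estimated consistently. The resulting counts satisfy $M_x=n\{cq(z)P(x)+o_p(1)\}$. Hence $M_x\le N_x$ for all $x$ with probability tending to one. Output $M_x$ participants from each category, in random order.

Up to an error $o(1)$, the output is a mixture over $D$ of independent samples with density $\sum_x(p_x+m^{-1/2}D_x)f_x$. At $D=0$ this is the density of $P^*$. Because $R$ vanishes on functions of the cell, $\sum_{x\in\sigma}D_x=0$ for each $\sigma$. By \eqref{eq:flat}, $m$ times the $\chi^2$-divergence from $P^*$ is at most $CJ^{-2\beta'}\sum_xD_x^2/p_x$. The expectation of this sum is the trace of $R$. Thus $\limsup_n\Delta_n\le CJ^{-\beta'}$ for every $J$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(iii)}

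We use rejection sampling with acceptance probability proportional to $g$. Each decision is based on a bounded number of neighbours, through the following approximate Bernoulli factory.

\begin{lemma}\label{lem:factory}
Let $0<\gamma<1/4$ and let $L$ be a positive integer. There are $N$, $C$ and, for each $\rho_0\in[2\gamma,1/2]$, a function $F_{\rho_0}:\{-1,1\}^N\to[0,1]$ such that independent signs $X_i$ of mean $\rho$ satisfy
\[
|E_\rho F_{\rho_0}(X_1,\dots,X_N)-\rho|\le C|\rho-\rho_0|^L\qquad(-1\le\rho\le1).
\]
\end{lemma}

\begin{proof}
Let $F^0$ be the average $\bar X$ truncated to $[\gamma,1-\gamma]$. A change of measure gives
\[
\rho-E_\rho F^0=E_{\rho_0}\Bigl[(\bar X-F^0)\prod_{i=1}^N\Bigl\{1+\frac{(\rho-\rho_0)X_i}{1+\rho_0X_i}\Bigr\}\Bigr]=\sum_{j=0}^Ns_j(\rho-\rho_0)^j.
\]
The factor $\bar X-F^0$ vanishes unless $|\bar X-\rho_0|>\gamma$. Hoeffding's inequality yields $|s_j|\le4(2N)^j\exp(-N\gamma^2/2)$. Put $F_{\rho_0}=F^0+\sum_{j<L}s_j\prod_{i\le j}(X_i-\rho_0)$. For a large fixed $N$ the added term is at most $\gamma$ in absolute value. Its expectation cancels the terms with $j<L$.
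\end{proof}

We may assume $m\to\infty$. Choose $B$ with $|q|\le B-1$ on $\mathcal P_\varepsilon$. Put $\rho=g/(2B)$ and choose $\gamma\in(0,1/4)$ with $\rho\ge2\gamma$ on $\mathcal P_\varepsilon$. Then $\rho\le1/2$, and the norms $\|\rho(a,\cdot)\|_\beta$ are uniformly bounded. Take three disjoint groups of source participants: a pilot group and a group of \emph{donors}, each of size $\lfloor n/3\rfloor$, and $\lceil4Bm\rceil=o(n)$ \emph{candidates}.

\paragraph{Pilot estimates.}
Compute $\hat q$ from the pilot group and the target sample, so that $\|\hat q-q\|_\infty=O_p(n^{-1/2})$. Within each arm, average $\hat q(Z)/(2B)$ over the pilot participants in each cube of a grid of about $n^{1/2}$ cubes. Truncate the averages to $[2\gamma,1/2]$ and call the result $\hat\rho$. Hoeffding's inequality and a union bound give $\|\hat\rho-\rho\|_\infty=O_p(n^{-1/5}+n^{-\beta'/(2d)})$. Choose $L$ so that the $L$th power of this rate is $O(n^{-1/2})$, and take $N$ from Lemma~\ref{lem:factory}.

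\paragraph{Interpolation weights.}
Divide a cube into $Q^d$ congruent subcubes and take one point $y_j$ in each. For polynomials of degree less than $\beta$, the gradient is at most $C$ times the supremum over the cube divided by its side length. For a large fixed $Q$, that supremum is therefore at most twice the maximum absolute value at the $y_j$. By duality, each $y$ in the cube has weights $\lambda_j$ with $\sum_j|\lambda_j|\le2$ that reproduce the value of every such polynomial at $y$. If the cube has side $\ell$, Taylor's theorem gives
\begin{equation}\label{eq:interp}
\Bigl|\sum_j\lambda_j\rho(a,y_j)-\rho(a,y)\Bigr|\le C\ell^\beta.
\end{equation}

\paragraph{Matching.}
Call a dyadic cube \emph{good} if each of its $Q^d$ subcubes contains, in each arm, at least $N$ times as many donors as the whole cube contains candidates. The unit cube is good with probability tending to one. Starting there, split a cube whenever its volume exceeds $1/n$ and all its $2^d$ children are good. The final cubes are good and form a partition. Each candidate can thus receive $N$ sets of donors from its own arm and final cube, with one donor per subcube in each set, and with no donor used twice. This assignment uses only the values of $(A,Y)$.

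Let $\ell_i$ be the side of the final cube of candidate $i$, and condition on that candidate's outcome. In a given cube of volume $v$, each relevant donor count is binomial with mean at least $nv/C$. The number of other candidates is binomial with mean $o(nv)$, uniformly in the cube. By Chernoff's bounds, the cube fails to be good with probability at most $C\exp(-nv/C)$. A final cube of volume greater than $1/n$ has a child that is not good. Summing over dyadic volumes,
\begin{equation}\label{eq:side}
E(\ell_i^{2\beta})\le n^{-2\beta/d}+C\sum_{v>1/n}v^{2\beta/d}\exp(-nv/C)\le Cn^{-2\beta/d}.
\end{equation}

\paragraph{Selection.}
For each donor set of candidate $i$, draw a sign with mean $\sum_j\lambda_j\hat q(Z_j)/(2B)$, using the weights for $y=Y_i$. This mean lies in $[-1,1]$ when $|\hat q|\le B$. Accept the candidate with the probability that $F_{\hat\rho(A_i,Y_i)}$ assigns to its $N$ signs. Output the first $m$ accepted candidates.

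Condition on the pilot and target samples and on all values of $(A,Y)$. The decisions are independent, because they use distinct donors. Changing the mean of one sign changes the acceptance probability by at most the same amount. By \eqref{eq:interp} and Lemma~\ref{lem:factory}, the acceptance probability of candidate $i$ differs from $\rho(A_i,Y_i)$ by at most
\[
C\bigl(\ell_i^\beta+\|\hat q-q\|_\infty+\|\hat\rho-\rho\|_\infty^L\bigr).
\]
Compare these decisions with independent decisions of probability exactly $\rho(A_i,Y_i)\in[2\gamma,1/2]$. By \eqref{eq:side}, the sum of the $\chi^2$-divergences is $O_p(mn^{-2\beta/d}+m/n)=o_p(1)$.

Under the exact decisions, the accepted pairs are independent draws from $P^*$, by Lemma~\ref{lem:open}. Each candidate is accepted with probability $1/(2B)$, so at least $m$ are accepted with probability tending to one. \qed

\end{document}
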